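\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\Nin}{\mathcal N_{\mathrm{in}}}
\newcommand{\Nout}{\mathcal N_{\mathrm{out}}}
\newcommand{\cG}{\mathcal G}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\res}{\operatorname{res}}
\newcommand{\E}{\mathrm E}
\newcommand{\Var}{\mathrm{Var}}
\setlist[enumerate]{label=(\alph*),font=\normalfont,leftmargin=*}
\setlist[itemize]{leftmargin=*}

\title{Tight Instance-Optimality Ratios for the\\ Query Complexity of PageRank Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

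\begin{document}
\maketitle

\begin{abstract}
We consider estimating the PageRank of a given vertex in a simple directed graph (loops allowed) of known order $n$, where the approximation factor, the success probability and the termination probability are constants.
Suppose that at most $h$ vertices have in- or out-degree above $(1-\eps)n$, with $0<\eps\le 1/4$.
We prove that in the adjacency-list model, the best possible instance-optimality ratio on these graphs, measured in queries, is $\Theta(\min\{n,(h+1)/\eps\})$.
One bidirectional algorithm attains this ratio for all $h$ and $\eps$, and it loses only a further factor $O(\log\log n)$ in running time.
In particular, its query complexity is within a \emph{constant} factor of optimal on every graph with $O(n)$ edges and on every graph with degrees at most $0.99n$. Earlier bounds lost polylogarithmic factors.
We also get a constant query ratio on all graphs with $m$ edges in which only $O(1)$ vertices have degree above $n-m^{5/4}/n^{1/2}$. For some of these graphs, the earlier ratios were polynomial.
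Finally, on the class of all simple graphs, every algorithm has ratio $\Omega(n)$, and the ratio is still $\Omega(n/\log n)$ if vertex names and list orders are random.
\end{abstract}

\section{Introduction}

PageRank~\cite{PBMW98} is a standard measure of centrality in directed graphs, and a long line of work asks how little of a graph one must inspect to estimate the score of one vertex~\cite{ABC08,LBGS14,LBG16,BPP23,WWWY24,TW25,BJTWY26b}.

Fix a constant $\alpha\in(0,1)$. An \emph{$\alpha$-discounted random walk} stops at its current vertex with probability $\alpha$, and otherwise moves to a uniformly random out-neighbor and repeats. Let $\pi(v,t)$ be the probability that a walk from $v$ stops at $t$. This is the \emph{Personalized PageRank} (PPR) of $t$ from $v$. In a graph $G=(V,E)$ with $n$ vertices and $m$ edges, the \emph{PageRank} of $t$ is
\[
\pi(t)=\frac1n\sum_{v\in V}\pi(v,t).
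\]

\paragraph{Problem formulation.}
An instance is a pair $(G,t)$, where $t$ is a vertex of the directed graph $G$. As in~\cite{TW25}, the graph may have loops but no parallel edges, every out-degree is positive, and $n$ is known and sufficiently large. We fix a constant $c>1$. An algorithm is \emph{good} if on every instance it returns a value in $[\pi(t)/c,\,c\,\pi(t)]$ with probability at least $2/3$. All hidden constants depend only on $\alpha$ and $c$.

\paragraph{The bidirectional algorithm.}
The algorithm of Lofgren, Banerjee and Goel~\cite{LBG16} pushes probability mass backward from $t$ and then samples walks forward from random vertices. Wang, Wei, Wen and Yang~\cite{WWWY24} showed that it takes $O(n^{1/2}m^{1/4})$ time and that this is optimal in the worst case.

\subsection{Instance-Optimality}

Let $\opt(G,t)$ be the infimum, over all good algorithms, of the expected number of queries made on $(G,t)$. This includes \emph{instance-smart} algorithms, which are designed for $(G,t)$ and may be slow, though still good, elsewhere. The \emph{instance-optimality ratio} of an algorithm on a class of graphs is the largest factor by which its expected number of queries exceeds $\opt(G,t)$ for $G$ in the class~\cite{FLN03,BJTWY26a}. The \emph{time ratio} is defined in the same way, with the algorithm's expected running time in the numerator.

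Let $\cG(n,h,\eps)$ be the class of $n$-vertex graphs in which at most $h$ vertices have in- or out-degree above $(1-\eps)n$. Thorup and Wang~\cite{TW25} proved that an adaptive bidirectional algorithm has time ratio $O((h+1)^2\eps^{-1}\log^{5/2}n)$ on this class. It is therefore instance-optimal up to polylogarithmic factors on the class $\cG^*$ of graphs for which $h$ and $1/\eps$ can be taken polylogarithmic. They also gave dense graphs on which their algorithm is far from optimal. Bertram, Jensen, Thorup, Wang and Yan~\cite{BJTWY26b} then improved the ratio to $(h+1)\eps^{-1}\log^{O(1)}n$, as a special case of a result on single-pair PPR.

These results leave three questions. Are the logarithmic factors needed? Does instance-optimality extend beyond $\cG^*$? Could a different algorithm avoid the dependence on $h$ and $\eps$, and be instance-optimal on all simple graphs?

\subsection{Our Contribution: The Tight Ratio}

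We answer all three questions for query complexity.

\begin{theorem}\label{thm:main}
There is a good algorithm $A^*$, which is not given $h$, $\eps$ or $m$, such that the following hold in the adjacency-list model for all integers $h\ge0$ and all $\eps\in(0,1/4]$.
\begin{enumerate}
\item The instance-optimality ratio of $A^*$ on $\cG(n,h,\eps)$ is $O(\min\{n,(h+1)/\eps\})$.
\item The instance-optimality ratio of every good algorithm on $\cG(n,h,\eps)$ is $\Omega(\min\{n,(h+1)/\eps\})$.
\item The instance-optimality ratio of $A^*$ is $O(h+1)$ on the graphs in which at most $h$ vertices have in- or out-degree above $n-m^{5/4}/n^{1/2}$.
\end{enumerate}
The bounds in \textup{(a)} and \textup{(c)}, multiplied by $\log\log n$, also hold for the time ratio.
\end{theorem}

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
 & Ratio on $\cG(n,h,\eps)$ & Measure\\
\midrule
Thorup and Wang~\cite{TW25} & $O((h+1)^2\eps^{-1}\log^{5/2}n)$ & time\\
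Bertram et al.~\cite{BJTWY26b} & $(h+1)\eps^{-1}\log^{O(1)}n$ & time\\
Algorithm $A^*$ & $O(\min\{n,(h+1)\eps^{-1}\}\log\log n)$ & time\\
Algorithm $A^*$ & $O(\min\{n,(h+1)\eps^{-1}\})$ & queries\\
Every good algorithm & $\Omega(\min\{n,(h+1)\eps^{-1}\})$ & queries\\
\bottomrule
\end{tabular}
\caption{Instance-optimality ratios for PageRank. The last three rows are proved here.}
\end{table}

\paragraph{Constant-factor instance-optimality.}
Only $O(m/n)$ vertices can have degree above $3n/4$. Hence part (a) gives ratio $O(m/n)$ on every graph, which is constant when $m=O(n)$. It also gives a constant ratio on all graphs, however dense, whose degrees are at most $0.99n$.

\paragraph{Beyond the class $\cG^*$.}
Part (c) tolerates polynomially many vertices of degree $(1-o(1))n$. For example, if $m=\Theta(n^{11/10})$, the threshold is $n-\Theta(n^{7/8})$, and $\Theta(n^{1/10})$ vertices may have degree just below it. For such a graph, every valid choice of $h$ and $\eps$ has $(h+1)/\eps=\Omega(n^{1/10})$. The earlier ratios are thus polynomial, while ours is constant. Part (c) follows from a more general trade-off in Theorem~\ref{thm:lower}. We do not claim that its threshold is best possible.

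\paragraph{No algorithm is instance-optimal on all simple graphs.}
By part (b), a polylogarithmic ratio on all of $\cG(n,h,\eps)$ is possible only when $(h+1)/\eps$ is polylogarithmic. On all simple graphs the best ratio is $\Theta(n)$, which plain Monte Carlo simulation already attains. The separation does not depend on the competitor knowing vertex names. In the order-oblivious model, where names and list orders are random, we prove a lower bound of $\Omega(\min\{n/\log n,(h+1)/\eps\})$.

\subsection{Other Related Work}

For single-pair PPR with known $n$, Bertram et al.~\cite{BJTWY26b} showed that the best ratio is $m/n$ up to polylogarithmic factors. Their hard instances force a general algorithm to spend nearly $m$ time, where about $n$ suffices for an instance-smart one. Such a separation cannot occur for PageRank, which can always be estimated in $O(n)$ time. The same paper introduced vertex freezing, to limit the number of pushes per vertex to $O(\log n)$ when PPR values are very small. A related device is the threshold decay of Ghadiri, Nguyen and Yang~\cite{GNY25}. We borrow freezing and show that for PageRank it can be done after $O(\log\log n)$ pushes.

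Bidirectional Dijkstra is instance-optimal on positively weighted multigraphs~\cite{HHRTT25}. Its ratios on simple graphs were studied in~\cite{BJTWY26a}, from which we take the order-oblivious model; see also the unlabeled certificates of~\cite{GKN20}. Degrees were already used to guide an order-oblivious algorithm in~\cite{HHRTT25}.

\subsection{Techniques}

We use the complexity measure of~\cite{TW25}. For $r\ge0$, let
\begin{equation}\label{eq:T}
V_r=\{v\mid\pi(v,t)\ge r\},\qquad
T_r=\sum_{v\in V_r}(1+\din(v)),\qquad
T^*=\max_{r\in[0,1]}\min\{T_r,\ r/\pi(t)\}.
\end{equation}
Our algorithm makes $O(T^*)$ expected queries on every graph. The main work is in the lower bounds.

\paragraph{Lower bounds on the instance complexity.}
The plan comes from~\cite{TW25}: take vertices that the algorithm rarely sees, remove their out-edges, and send their probability mass into $V_r$. The removed edges must be replaced, since otherwise the algorithm would notice changed in-degrees. In~\cite{TW25} they are moved within a random set, and a union bound over all vertices costs a logarithmic factor. We allow the random set to fail for some vertices, and we repair the failures by edge switches spread thinly over the graph. For part (c), we build a funnel. A large set of vertices, which keep their edges to vertices of high in-degree, feeds a small set from which nearly all such edges are removed. Only the small set is expensive to hide.

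\paragraph{Lower bounds on the ratio.}
Suppose that many vertices have in-degree $n-K$, and that we know $K$ vertices pointing to none of them. Then every other vertex has large out-degree, so no hidden structure can pass much mass to $t$. An instance-smart algorithm knows where the $K$ vertices are, but a general algorithm must search for them. Applying this idea at two scales gives the product of $h+1$ and $1/\eps$.

\section{Preliminaries}

\paragraph{Query model.}
In the \emph{adjacency-list model}, the vertices are $1,\dots,n$, and each has an in-list and an out-list in arbitrary order. A query returns the in- or out-degree of a vertex, or the entry at a given position in one of its lists (null if there is none). Our algorithm accesses only $t$, vertices returned by queries, and uniformly random vertices. Time is measured on a RAM with unit-cost arithmetic, including $\lfloor\log_2(\cdot)\rfloor$.

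\paragraph{Additional queries.}
An \emph{adjacency query} asks whether $(u,v)\in E$. A \emph{non-adjacency query} reads an entry of an arbitrarily ordered list of the non-in-neighbors or non-out-neighbors of a vertex. Section~\ref{sec:lower} allows both kinds, so parts (a) and (c) of Theorem~\ref{thm:main} hold even against competitors that use them. Part (b) is proved with adjacency queries allowed, but without non-adjacency queries.

\paragraph{Notations.}
We write $\Nin(v)$ and $\Nout(v)$ for the sets of in- and out-neighbors of $v$, and $\din(v)$ and $\dout(v)$ for their sizes. A subscript indicates the graph when it is not $G$. We put
\[
f(v)=\pi(v,t),\qquad d=m/n\ge1,\qquad r^*=T^*\pi(t).
\]
Conditioning on the first or the last step of a walk gives
\begin{equation}\label{eq:rec}
f(u)\ge\frac{1-\alpha}{\dout(u)}\sum_{v\in\Nout(u)}f(v),
\qquad
\pi(v)=\frac\alpha n+(1-\alpha)\sum_{u\in\Nin(v)}\frac{\pi(u)}{\dout(u)}.
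\end{equation}

We need two elementary lemmas. Part (c) of the first is essentially the bound of~\cite{WWWY24}.

\begin{lemma}\label{lem:basic}
\textup{(a)} $1\le T^*\le n/\alpha$.
\textup{(b)} $T_{r^*}\ge T^*$ and $|V_{r^*}|\le n/T^*$, while $T_r\le T^*$ for all $r>r^*$.
\textup{(c)} $T^*=O(n^{1/2}m^{1/4})$.
\end{lemma}

\begin{proof}
(a) The average of $f$ is $\pi(t)$, so $V_{\pi(t)}\ne\emptyset$ and $T^*\ge1$. Also $T^*\le1/\pi(t)\le n/\alpha$.

(b) A maximizer $r$ in \eqref{eq:T} has $r\ge r^*$ and $T_r\ge T^*$, so $T_{r^*}\ge T^*$. Next, $r^*|V_{r^*}|\le\sum_vf(v)=n\pi(t)$. If $r^*<r\le1$, then $r/\pi(t)>T^*$, which forces $T_r\le T^*$. If $r>1$, then $T_r=0$.

(c) We have $\sum_vf(v)\din(v)=\sum_u\sum_{v\in\Nout(u)}f(v)$. If $\dout(u)\le\sqrt m$, the inner sum is at most $\sqrt m\,f(u)/(1-\alpha)$ by \eqref{eq:rec}. There are at most $\sqrt m$ other vertices $u$, and for each the inner sum is at most $n\pi(t)$. Hence
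\[
(T^*)^2\pi(t)\le r^*T_{r^*}\le\sum_vf(v)(1+\din(v))=O(n\sqrt m\,\pi(t)).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:same}
If a good algorithm, run with a common random seed on $(G,t)$ and $(G',t)$, returns the same value with probability at least $3/4$, then $\pi_{G'}(t)\le c^2\pi_G(t)$. Moreover, $\opt(G,t)\ge1/4$ for every instance.
\end{lemma}

\begin{proof}
With probability at least $1-1/4-1/3-1/3>0$, the two outputs are equal and both correct. This gives the first claim. An algorithm with fewer than $1/4$ expected queries makes no query with probability at least $3/4$, and this event does not depend on the edges. This contradicts the first claim for the graph consisting of $n$ loops and the graph in which every vertex points only to $t$.
\end{proof}

\paragraph{Paper organization.}
Section~\ref{sec:lower} bounds $\opt(G,t)$ from below, and Section~\ref{sec:upper} presents the algorithm. Together they prove parts (a) and (c) of Theorem~\ref{thm:main}. Section~\ref{sec:smart} proves part (b), and Section~\ref{sec:oblivious} extends it to the order-oblivious model.

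\section{Lower Bounds}\label{sec:lower}

In this section we prove the following theorem.

\begin{theorem}\label{thm:lower}
Let $G\in\cG(n,h,\eps)$ with $\eps\in(0,1/4]$, and let $t\in V$. Even with adjacency and non-adjacency queries, the expected number of queries of every good algorithm on $(G,t)$ is
\begin{enumerate}
\item $\Omega\big(\eps T^*/(h+1)\big)$, and
\item $\Omega\Big(\min\Big\{\dfrac{T^*}{h+1},\ \sqrt{\dfrac{\eps n\,T^*}{(h+1)d}}\Big\}\Big)$, provided that $\eps n\ge8T^*$.
\end{enumerate}
\end{theorem}

Fix a good algorithm $A$. Let $q$ be the maximum of $1$ and the expected number of queries of $A$ on $(G,t)$. By Lemma~\ref{lem:same}, it suffices to prove the bounds for $q$. We write $g=h+1$.

\subsection{Measuring the Cost of a Modification}

A query \emph{visits} the at most two vertices that occur as its arguments or its answer. It visits the ordered pair $(u,v)$ if it is the adjacency query for $(u,v)$, if it finds $v$ in the out-list or non-out-list of $u$, or if it finds $u$ in the in-list or non-in-list of $v$. Let the \emph{weights} $w(v)$ and $w(u,v)$ be the probabilities that $A$ visits $v$ and $(u,v)$ when run on $(G,t)$, and let $w(X)=\sum_{v\in X}w(v)$. Then
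\begin{equation}\label{eq:weights}
\sum_vw(v)\le2q,\qquad\sum_{u,v}w(u,v)\le q.
\end{equation}
These weights stay fixed throughout the section. For graphs $G'=(V,E')$ and $G''=(V,E'')$, define
\[
\cost(G',G'')=\min_X\Big(w(X)+\sum_{(u,v)\in E'\triangle E'',\ u,v\notin X}w(u,v)\Big),
\]
where $X$ ranges over the sets containing every vertex whose in- or out-degree differs in the two graphs. Taking unions of the sets $X$ shows that $\cost$ satisfies the triangle inequality. Intermediate graphs in our construction may have vertices of out-degree zero.

\begin{lemma}\label{lem:cost}
If $G^+$ has positive out-degrees and $\cost(G,G^+)\le1/4$, then $\pi_{G^+}(t)\le c^2\pi(t)$.
\end{lemma}

\begin{proof}
Let $X$ attain the cost. For $v\notin X$, each of the four lists of $v$ has the same length in $G$ and $G^+$. Order these lists in $G^+$ so that the common entries keep their positions. Suppose that a query on $G$ visits neither a vertex of $X$ nor a pair on which the graphs differ. Then it has the same answer in $G^+$. A query that visits a pair also visits its endpoints. So by a union bound, the two runs of $A$ coincide with probability at least $3/4$, and Lemma~\ref{lem:same} applies.
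\end{proof}

\subsection{Some Technical Lemmas}

The first lemma identifies the part of the graph that we must protect.

\begin{lemma}\label{lem:climb}
Let $\rho>0$ and $y\in V_\rho$. With probability at least $\alpha^2\rho$, a discounted walk from $y$ stops at $t$ and has all its vertices after the initial one in $V_{(1+\alpha)\rho}$.
\end{lemma}

\begin{proof}
The walk moves to a vertex outside $V_{(1+\alpha)\rho}$ with probability at most $1-\alpha$, since this takes at least one step. From the first such vertex, it stops at $t$ with probability less than $(1+\alpha)\rho$. The remaining walks to $t$ thus have probability at least $f(y)-(1-\alpha^2)\rho\ge\alpha^2\rho$.
\end{proof}

The next lemma is the main tool. It strips $b$ vertices of their out-edges at a cost linear in $b$, even when $b$ is a constant. Its second rule is a variant of the classical degree-preserving edge switch.

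\begin{lemma}\label{lem:clear}
Let $G'$ be a graph on $V$, let $0<k\le n$, let $S\subseteq V$ with $|S|\le k/4$, and let $b$ be an integer with $1\le b\le k/512$. There are a set $U\subseteq V\setminus S$ of size $b$ and a graph $G''$ on $V$ such that
\begin{enumerate}
\item in $G''$, every out-neighbor of a vertex in $U$ has in-degree above $n-k$;
\item all in-degrees, and the out-neighborhoods of the vertices in $S$, are the same in $G'$ and $G''$, and no vertex outside $U$ has smaller out-degree in $G''$ than in $G'$;
\item $w(U)\le50bq/k$ and $\cost(G',G'')\le2200bq/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a vertex \emph{light} if its in-degree is at most $n-k$. Let $L$ consist of the $\lfloor k/4\rfloor$ vertices of $V\setminus S$ with the fewest light out-neighbors. Let $\Delta$ be the largest number of light out-neighbors of a vertex in $L$, and let $R=V\setminus(S\cup L)$. Then every vertex of $R$ has at least $\Delta$ light out-neighbors, and every light vertex has at least $k/2$ non-in-neighbors in $R$.

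Since $|L|\ge k/5$, the $5b$ vertices of least weight in $L$ have total weight at most $50bq/k$. Split them into $U$ and $U'$ with $|U|=b$ and $|U'|=4b$. If $\Delta=0$, take $G''=G'$. So assume $\Delta\ge1$.

\paragraph{Choosing the receivers.}
Put each vertex of $R$ into a set $D$ independently with probability $512b/k$. The vertices of $U'\cup D$ are the \emph{receivers}. A light vertex is \emph{blocked} if fewer than $2b$ receivers are non-in-neighbors of it in $G'$.

A blocked vertex has more than $2b$ in-neighbors in $U'$. At most $4b\Delta$ edges go from $U'$ to light vertices, so at most $2\Delta$ light vertices have this property. For any light vertex, the number of its non-in-neighbors in $D$ has mean $\mu\ge256b$ and variance at most $\mu$. By Chebyshev's inequality, it is below $2b$ with probability at most $4/\mu\le1/64$. The expected number of blocked vertices is therefore at most $\Delta/32$. Also $\E[w(D)]\le1024bq/k$. By Markov's inequality, with probability at least $1-1/4-1/2$,
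\[
\text{at most $\Delta/8$ vertices are blocked}\qquad\text{and}\qquad w(D)\le2048bq/k.
\]
Fix such a set $D$.

\paragraph{Removing the edges.}
We handle the edges $(x,v)$ with $x\in U$ and $v$ light one at a time. Adjacency now refers to the current graph.
\begin{enumerate}[label=\arabic*.]
\item If $v$ is not blocked, choose a receiver $x'$ that does not point to $v$. Replace $(x,v)$ by $(x',v)$.
\item If $v$ is blocked, choose $u\in R\setminus D$ that does not point to $v$. Choose an out-neighbor $v'$ of $u$ that is light, is not blocked, and has been chosen in this role fewer than $b$ times. Choose a receiver $x'$ that does not point to $v'$. Replace $(x,v)$ and $(u,v')$ by $(u,v)$ and $(x',v')$.
\end{enumerate}
Both rules preserve all in-degrees. The only out-degrees that change are that of $x$, which decreases, and that of $x'$, which increases. No out-edge of $S$ is affected. So (a) and (b) hold provided that the choices can always be made.

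A light vertex that is not blocked starts with at least $2b$ non-in-neighbors among the receivers. Each rule uses at most $b$ of them, so $x'$ always exists.

Rule~2 is applied at most $b$ times per blocked vertex, and so at most $b\Delta/8$ times in total. Consider one application. Of the original non-in-neighbors of $v$ in $R$, fewer than $2b$ lie in $D$, and fewer than $b$ have been given an edge to $v$. This leaves at least $k/2-3b\ge k/4$ choices for $u$.

Each such $u$ started with at least $\Delta$ light out-neighbors. At most $\Delta/8$ of them are blocked, and at most $\Delta/8$ have already been chosen $b$ times. Once $u$ is used for a blocked vertex, it keeps its new edge to that vertex. So $u$ is used at most once per blocked vertex, and it has lost at most $\Delta/8$ edges. This leaves at least $\Delta/2$ choices for $v'$.

\paragraph{Bounding the cost.}
In Rule~2, choose the pair $u,v'$ that minimizes $w(u,v)+w(u,v')$. Comparing with a uniformly random choice of $u$ and then of $v'$, and using \eqref{eq:weights}, we get
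\[
w(u,v)+w(u,v')\le\frac4k\sum_{a\in V}w(a,v)+\frac4k\cdot\frac2\Delta\cdot q.
\]
The sum over all applications is at most $4bq/k+bq/k$. Every other changed pair has an endpoint in $X=U\cup U'\cup D$, and $X$ contains all vertices whose degrees change. The cost is thus at most $(50+2048+5)bq/k$.
\end{proof}

\subsection{Finding Entrances to $V_{r^*}$}

We next find places where new mass can enter $V_{r^*}$ unnoticed. We take them from one narrow range of $f$-values. Then the walks of Lemma~\ref{lem:climb} from one entrance cannot pass through another. Let $H$ be the set of vertices of $G$ with in- or out-degree above $(1-\eps)n$.

\begin{lemma}\label{lem:entrance}
Suppose $T^*\ge80gq$. There are $\rho\ge r^*$ and vertices $y_1,\dots,y_s\in V_\rho\setminus V_{(1+\alpha)\rho}$, not necessarily distinct, with $s\le g$ and $s\rho\ge\alpha gr^*/2$, such that one of the following holds.
\begin{itemize}
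\item \emph{Vertex case:} all $y_i$ equal one vertex $y$, and $w(y)\le1/20$.
\item \emph{Edge case:} there are $s$ distinct edges $(a_i,y_i)$ with $a_i\notin H$ and $\sum_iw(a_i,y_i)\le1/20$.
\end{itemize}
\end{lemma}

\begin{proof}
If $|V_{r^*}|\ge40q$, then some $y\in V_{r^*}$ has $w(y)\le1/20$. Take $\rho=f(y)$ and $s=g$.

Otherwise, the number of edges with head in $V_{r^*}$ and tail outside $H$ is at least $T_{r^*}-g|V_{r^*}|\ge40gq$. The $g$ of least weight have total weight at most $1/40$. Let $\rho_j=(1+\alpha)^jr^*$, and let $s_j$ be the number of these $g$ edges with head in $V_{\rho_j}\setminus V_{\rho_{j+1}}$. We have $\sum_{j\ge0}s_j=g$ and $\sum_{j\ge0}r^*/\rho_j<2/\alpha$. Hence $s_j\rho_j\ge\alpha gr^*/2$ for some $j$. Take $\rho=\rho_j$ and the corresponding $s=s_j$ edges.
\end{proof}

\subsection{Constructing $G^+$}

Let $k=\eps n$ and $\delta=10^{-5}$, and let $\xi>0$ be sufficiently small in terms of $\alpha$ and $c$. To prove part (a) or part (b) of Theorem~\ref{thm:lower}, we assume for contradiction that, respectively,
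\begin{align}
&q\le\xi\,\frac{kT^*}{gn},\tag{A}\label{eq:A}\\
&k\ge8T^*,\qquad q\le\xi\,\frac{T^*}{g},\qquad q^2\le\xi^2\,\frac{kT^*}{gd}.\tag{B}\label{eq:B}
\end{align}
Either way $q\le\xi T^*/g$, so Lemma~\ref{lem:entrance} applies. Let $S$ consist of $V_{(1+\alpha)\rho}$, the vertices $y_i$, and in the edge case also the vertices $a_i$. Let $b=\lfloor\delta k/q\rfloor$. We claim that
\begin{equation}\label{eq:sizes}
g\le b\le k/512\qquad\text{and}\qquad|S|\le k/4.
\end{equation}
The upper bound on $b$ holds as $q\ge1$. For the rest we use Lemma~\ref{lem:basic}. Under \eqref{eq:A}, we have $k\ge k/q\ge gn/(\xi T^*)\ge\alpha g/\xi$. Hence $b\ge g$, and $|S|\le|V_{r^*}|+g\le n/T^*+g\le\xi k+\xi k/\alpha$. Under \eqref{eq:B}, we have $k/q\ge8g/\xi$ and $g\le\xi T^*$. Hence $b\ge g$, and $|S|\le T_{(1+\alpha)\rho}+2g\le2T^*\le k/4$. This proves \eqref{eq:sizes}.

\paragraph{Step 1: clearing $U$.}
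Apply Lemma~\ref{lem:clear} to $G$ with $k$, $S$ and $b$. We get a set $U$ of $b$ vertices, each of which now has at most $h$ out-neighbors. The cost is at most $2200\delta$, and $w(U)\le50\delta$.

\paragraph{Step 2: clearing $W$.}
Under \eqref{eq:A}, let $W=\emptyset$. Under \eqref{eq:B}, apply Lemma~\ref{lem:clear} to the current graph with $n/2$, $S\cup U$ and $b'=\lfloor\delta n/(2q)\rfloor$ in place of $k$, $S$ and $b$. This is allowed because $k\le n/4$ gives $b'\ge b\ge1$ and $|S\cup U|\le n/8$. We get a set $W$ of $b'$ vertices, disjoint from $S\cup U$. At most $2d$ vertices have in-degree above $n/2$, so each vertex of $W$ now has at most $2d$ out-neighbors. The cost is at most $2200\delta$, and $w(W)\le50\delta$.

\paragraph{Step 3: building the funnel.}
Choose distinct $x_1,\dots,x_s\in U$. Add all missing edges from $W$ to $U$, and all missing edges from $U$ to $\{x_1,\dots,x_s\}$. Then add each edge $(x_i,y_i)$ that is missing.

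In the edge case, whenever we add $(x_i,y_i)$, we also replace $(a_i,y_i)$ by an edge $(a_i,z_i)$. This offsets the new in-edge of $y_i$ and preserves the out-degree of $a_i$. Here $z_i$ is a vertex of least weight among the non-out-neighbors of $a_i$ in $G$ that differ from all earlier $z_j$. The replacement is possible because $a_i\in S$, so Steps~1 and~2 did not touch its out-edges. Since $a_i\notin H$, there are at least $k-g\ge k/2$ candidates, and so $w(z_i)\le4q/k$.

To bound the cost of this step, let $X$ consist of $U\cup W$ together with $y$ in the vertex case, or with the vertices $z_i$ in the edge case. The only changed pairs that can avoid $X$ are the pairs $(a_i,y_i)$. The cost is therefore at most $100\delta+4gq/k+1/20\le104\delta+1/20$.

Let $G^+$ be the resulting graph. It has no parallel edges, its out-degrees are positive, and
\begin{equation}\label{eq:total}
\cost(G,G^+)\le4504\delta+1/20<1/4.
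\end{equation}

\begin{lemma}\label{lem:gain}
Every $u\in U$ has $\pi_{G^+}(u,t)=\Omega(r^*/g)$. Every $v\in W$ has $\pi_{G^+}(v,t)=\Omega(\min\{1,b/d\}\,r^*/g)$. The constants depend only on $\alpha$.
\end{lemma}

\begin{proof}
The vertices of $S$ have the same out-degrees in $G$ and $G^+$. The only out-edges they can lose are the edges $(a_i,y_i)$, whose heads are outside $V_{(1+\alpha)\rho}$. So each walk from $y_i$ counted in Lemma~\ref{lem:climb} has the same probability in $G^+$, and $\pi_{G^+}(y_i,t)\ge\alpha^2\rho$.

In $G^+$, the vertices of $U$ have out-degree at most $h+s+1\le2g$. Applying \eqref{eq:rec} twice, along the edges $u\to x_i\to y_i$, gives
\[
\pi_{G^+}(u,t)\ge\Big(\frac{1-\alpha}{2g}\Big)^2s\,\alpha^2\rho\ge\frac{(1-\alpha)^2\alpha^3}{8}\cdot\frac{r^*}{g}.
\]
A vertex of $W$ has at most $2d+b$ out-neighbors, of which $b$ are in $U$. One more application of \eqref{eq:rec} proves the second claim.
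\end{proof}

\subsection{Proving Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The hidden constants below do not depend on $\xi$. Recall that $r^*=T^*\pi(t)$ and $b\ge\delta k/(2q)$. Under \eqref{eq:A}, summing Lemma~\ref{lem:gain} over $U$ gives
\[
\pi_{G^+}(t)=\Omega\Big(\frac bn\cdot\frac{r^*}g\Big)=\Omega\Big(\frac{kT^*}{qgn}\Big)\pi(t)=\Omega(1/\xi)\,\pi(t).
\]
Under \eqref{eq:B}, we have $b'\ge\delta n/(4q)$, and summing over $W$ gives
\[
\pi_{G^+}(t)=\Omega\Big(\min\Big\{\frac{T^*}{qg},\ \frac{kT^*}{q^2gd}\Big\}\Big)\pi(t)=\Omega(1/\xi)\,\pi(t).
\]
For small enough $\xi$ we get $\pi_{G^+}(t)>c^2\pi(t)$. By \eqref{eq:total}, this contradicts Lemma~\ref{lem:cost}.
\end{proof}

\section{Upper Bounds}\label{sec:upper}

We now give the algorithm. It needs no assumption on the degrees.

\begin{theorem}\label{thm:upper}
Given $\eta,\delta\in(0,1/2]$ and any instance $(G,t)$, one can estimate $\pi(t)$ within a factor $1\pm\eta$, with probability at least $1-\delta$, using $O(T^*/(\eta^2\delta))$ expected queries and
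\[
O\Big(T^*\Big(\frac1{\eta^2\delta}+\log\log n\Big)\Big)
\]
expected time.
\end{theorem}

For comparison, the algorithm of~\cite{TW25} has $\eta=\delta=\log^{-1/4}n$ and takes $O(T^*\log n)$ expected time. With these parameters, our bound is $O(T^*\log^{3/4}n)$.

\subsection{Review of Backward Push}

Each vertex has a reserve $p(v)$ and a residue $\res(v)$. All are initially zero, except that $\res(t)=1$. A \emph{push} at $v$ takes $x=\res(v)$, sets $\res(v)=0$, adds $\alpha x$ to $p(v)$, and adds $(1-\alpha)x/\dout(u)$ to $\res(u)$ for every $u\in\Nin(v)$. Andersen et al.~\cite{ABC08} showed that after any sequence of pushes,
\begin{equation}\label{eq:inv}
f(s)=p(s)+\sum_v\pi(s,v)\res(v)\qquad\text{for all }s\in V.
\end{equation}
In particular, $f(v)\ge\alpha\res(v)$ at all times. Averaging over $s$ gives
\begin{equation}\label{eq:avg}
\pi(t)=\frac1n\sum_sp(s)+\sum_v\pi(v)\res(v).
\end{equation}
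The bidirectional algorithm~\cite{LBG16} estimates the last sum by sampling walks.

\subsection{Our Algorithm}

\paragraph{The push process.}
The pushes are made in phases $j=0,1,\dots,\lceil\log_2n\rceil$, with thresholds $\theta_j=2^{-j}$. A vertex first pushed in phase $j$ is \emph{frozen} from the start of phase $j+J$, where $J=O(\log(\eta^{-1}\log n))$ is a positive integer fixed in Lemma~\ref{lem:bias}. A vertex that is not frozen is \emph{live}. Phase $j$ pushes live vertices of residue at least $\theta_j$, in a deterministic order, until there are none. Frozen vertices still receive residue, but are never pushed again.

The first push at $v$ reads and stores the in-list of $v$ and the out-degrees of its entries. We \emph{charge} $1+\din(v)$ for this. Later pushes at $v$ need no queries and are not charged.

\paragraph{The rounds.}
As in~\cite{TW25}, we double a budget until the estimate is large enough to be trusted. Let $C=\lceil20/(\eta^2\delta)\rceil$. Round $i=0,1,2,\dots$ is as follows.
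\begin{enumerate}[label=\arabic*.]
\item Resume the push process until it ends or the next push would raise the total charge above $2^i$. Let $j$ be the current phase (the last phase, if the process has ended), and put $R_i=2\theta_j/\alpha$.
\item Sample $C2^i$ fresh independent discounted walks from uniformly random vertices. The \emph{score} of a walk is the residue of its final vertex if that vertex is live, and zero otherwise. Let $X_i$ be $\sum_sp(s)/n$ plus the average score.
\item If $X_i\ge R_i/2^i$, return $X_i$.
\end{enumerate}

\subsection{Analysis}

\begin{lemma}\label{lem:push}
Each vertex is pushed at most $2J/\alpha$ times. During phase $j$, every live vertex has residue at most $2\theta_j/\alpha$. Every frozen vertex $v$ has $\res(v)\le2^{1-J}f(v)/\alpha^2$.
\end{lemma}

\begin{proof}
Consider the moment just before phase $j$, and let $F$ be the set of vertices that are already frozen. All residues outside $F$ are below $2\theta_j$, and the residues in $F$ never decrease afterwards. Since $\sum_v\pi(s,v)=1$, the invariant \eqref{eq:inv} shows that each reserve grows by at most $2\theta_j$ from this moment on.

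A push in phase $j$ adds at least $\alpha\theta_j$ to a reserve. So a vertex is pushed at most $2/\alpha$ times in each phase, and it is pushed in at most $J$ phases.

The total residue pushed from any one vertex after this moment is at most $2\theta_j/\alpha$. Summing over the out-neighbors of a vertex $u$, we see that $u$ receives at most $(1-\alpha)2\theta_j/\alpha$. Hence every $u\notin F$ has $\res(u)\le2\theta_j/\alpha$ at all later times. This proves the second claim.

Finally, suppose $v$ was first pushed in phase $j$ and is now frozen. Then $f(v)\ge\alpha\theta_j$. The preceding bound, applied to phase $j+J$, gives $\res(v)\le2\theta_{j+J}/\alpha\le2^{1-J}f(v)/\alpha^2$.
\end{proof}

\begin{lemma}\label{lem:bias}
For a suitable $J=O(\log(\eta^{-1}\log n))$, we always have $\sum_{v\text{ frozen}}\pi(v)\res(v)\le\eta\,\pi(t)/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:push}, it suffices to show $\sum_v\pi(v)f(v)=O(\pi(t)\log n)$. Let $a_\ell\le\alpha(1-\alpha)^\ell$ be the probability that a walk from a uniformly random vertex stops at $t$ after exactly $\ell$ steps. A walk of length $\ell$ splits into two consecutive walks in $\ell+1$ ways, so
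\[
\sum_v\pi(v)\pi(v,t)=\alpha\sum_{\ell\ge0}(\ell+1)a_\ell.
\]
For a suitable $L=O(\log n)$, the terms with $\ell>L$ sum to at most $\alpha/n\le\pi(t)$. The other terms sum to at most $(L+1)\pi(t)$.
\end{proof}

\subsubsection{Goodness}

For the analysis, define $X_i$ for all $i$ as if the algorithm never returned. The push process is deterministic, so the $X_i$ are independent and the $R_i$ are fixed and non-increasing. Put $z_i=2^i\pi(t)/R_i$. Then $z_{i+1}\ge2z_i$, and the stopping condition reads $X_i\ge\pi(t)/z_i$. A score lies in $[0,R_i]$ and has mean at most $\pi(t)$. With \eqref{eq:avg} and Lemma~\ref{lem:bias}, we get
\begin{equation}\label{eq:moments}
(1-\eta/2)\pi(t)\le\E[X_i]\le\pi(t),\qquad
\Var[X_i]\le\frac{R_i\pi(t)}{C2^i}=\frac{\pi(t)^2}{Cz_i}.
\end{equation}

\begin{lemma}\label{lem:good}
The probability of returning a value outside $(1\pm\eta)\pi(t)$ is at most $\delta$.
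\end{lemma}

\begin{proof}
If $z_i\le1/2$, stopping requires $X_i-\E[X_i]\ge\pi(t)/(2z_i)$. By Chebyshev's inequality, this has probability at most $4z_i/C$. These bounds sum to at most $4/C$. If $z_i>1/2$, a wrong value requires $|X_i-\E[X_i]|>\eta\pi(t)/2$, which has probability at most $4/(C\eta^2z_i)$. These bounds sum to at most $16/(C\eta^2)$. The total is at most $20/(C\eta^2)\le\delta$.
\end{proof}

\subsubsection{Efficiency}

\begin{lemma}\label{lem:fast}
The round $I$ in which the algorithm returns satisfies $\E[2^I]=O(T^*)$.
\end{lemma}

\begin{proof}
Let $2^i\ge T^*$, and let $j$ be the phase reached in round $i$. We claim that $\alpha\theta_j\le r^*$. If the push process has ended, then $\alpha\theta_j\le\alpha/n\le\pi(t)\le r^*$. Otherwise, the vertices pushed so far and the vertex waiting to be pushed have all had residue at least $\theta_j$. They therefore lie in $V_{\alpha\theta_j}$, so $T_{\alpha\theta_j}>2^i\ge T^*$. The claim now follows from Lemma~\ref{lem:basic}(b).

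Thus $R_i\le2T^*\pi(t)/\alpha^2$, and $z_i\ge4$ whenever $2^i\ge8T^*/\alpha^2$. Such a round fails to return only if $X_i<\pi(t)/4$. By \eqref{eq:moments}, this has probability at most $4/(Cz_i)\le1/4$. From then on the budget doubles in each round, while the probability of continuing shrinks by a factor of at least four.
\end{proof}

\subsubsection{Proving Theorem~\ref{thm:upper}}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Lemma~\ref{lem:good} gives the accuracy. The pushes make $O(2^I)$ queries. Conditioned on reaching round $i$, its walks take $O(C2^i)$ expected queries and time. Lemma~\ref{lem:fast} now gives the query bound.

For the time bound, keep the data of encountered vertices in a hash table, and maintain $\sum_sp(s)$. Whenever $\res(v)$ changes, move $v$ to the bucket of the first phase $j$ with $\res(v)\ge\theta_j$, or to no bucket if there is no such phase. An $O(\log n)$-bit mask records the non-empty buckets. We can thus find the next vertex to push, skipping empty phases, in constant time. A frozen vertex is discarded when it is taken from a bucket, and this is paid for by its insertion. A push at $v$ then takes $O(1+\din(v))$ amortized expected time. By Lemmas~\ref{lem:push} and~\ref{lem:fast}, all pushes take $O(JT^*)$ expected time. Finally, $J=O(C+\log\log n)$.
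\end{proof}

\subsubsection{Instance-optimality}

\begin{proof}[Proof of Theorem~\ref{thm:main}\textup{(a)} and \textup{(c)}]
Let $A^*$ be the algorithm above with $\eta=\min\{1/2,1-1/c\}$ and $\delta=1/6$. It is good, and it uses $O(T^*)$ queries and $O(T^*\log\log n)$ time in expectation. Theorem~\ref{thm:lower}(a) bounds its ratio by $O((h+1)/\eps)$. Since $T^*=O(n)$ and $\opt(G,t)\ge1/4$, the ratio is also $O(n)$. This proves (a).

For (c), let $k=m^{5/4}/n^{1/2}=d\,n^{1/2}m^{1/4}$. By Lemma~\ref{lem:basic}(c), $k=\Omega(dT^*)$. We must show $\opt(G,t)=\Omega(T^*/(h+1))$. If $k\ge n/4$, then $G\in\cG(n,h,1/4)$. If $k<8T^*$, then $d=O(1)$, so $G\in\cG(n,O(1),1/4)$. In both cases Theorem~\ref{thm:lower}(a) suffices. Otherwise, Theorem~\ref{thm:lower}(b) applies with $\eps=k/n$ and gives $\Omega(\min\{T^*/(h+1),\,T^*/\sqrt{h+1}\})$.
\end{proof}

\section{Instance-Smart Algorithms and the Matching Ratio}\label{sec:smart}

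Part (b) of Theorem~\ref{thm:main} follows by dividing the two bounds below.

\begin{theorem}\label{thm:smart}
Let $h\ge0$ and $\eps\in(0,1/4]$. There are graphs $G_1,\dots,G_N\in\cG(n,h,\eps)$ with a common target $t$ such that
\begin{enumerate}
\item every good algorithm using degree, neighbor and adjacency queries makes $\Omega(n)$ expected queries on some $(G_a,t)$;
\item $\opt(G_a,t)=O(1+\eps n/(h+1))$ for every $a$, using only degree and neighbor queries.
\end{enumerate}
\end{theorem}

\subsection{The Graphs}

We may assume $h\le n/10$, since for larger $h$ the graphs for $\lfloor n/10\rfloor$ will do. Let $K>11c^2/(\alpha(1-\alpha))$ be a fixed integer, and let $\gamma\in(0,1/320]$ be sufficiently small in terms of $\alpha$ and $c$. Put $z=\lceil\eps n\rceil$ and $N=\lfloor\gamma n/K\rfloor$. Choose the following disjoint parts of $V$:
\begin{itemize}
\item sets $H$, $Z$, $B$ and $B'$, with $|H|=h$, $|Z|=z$ and $|B|=|B'|=\lceil n/10\rceil$;
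\item sets $C_0,C_1,\dots,C_N$ and $Y_1,\dots,Y_N$, each of size $K$;
\item single vertices $t$ and $\ell_1,\dots,\ell_N$.
\end{itemize}
They contain at most $0.6n$ vertices in total. In the base graph $G_*$, every vertex points to all of $H$. Every vertex outside $Z$ points to all of $B$, and every vertex in $Z$ points to all of $B'$. For $a=1,\dots,N$, the vertices of $C_a$ also point to $\ell_a$, and those of $Y_a$ also point to $t$.

The graph $G_a$ is obtained from $G_*$ by deleting the edges from $C_a$ to $H\cup B$. In $G_a$, the vertices of $H$ have in-degree $n-K$, and those of $B$ have in-degree $n-z-K\le(1-\eps)n$. All other in-degrees, and all out-degrees, are below $3n/4$. So $G_a\in\cG(n,h,\eps)$.

The graph $G_a^+$ is obtained from $G_a$ by letting $C_a$ point to $t$ instead of $\ell_a$, and $Y_a$ to $\ell_a$ instead of $t$. In $G_a$, all in-neighbors of $t$ have out-degree at least $n/10$. In $G_a^+$, there are $K$ in-neighbors of $t$ with out-degree one. By \eqref{eq:rec},
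\begin{equation}\label{eq:gap}
\pi_{G_a^+}(t)\ge K\alpha(1-\alpha)/n>11c^2/n\ge c^2\pi_{G_a}(t).
\end{equation}

\subsection{General Algorithms Are Slow}

\begin{proof}[Proof of Theorem~\ref{thm:smart}\textup{(a)}]
Fix an ordering of the lists of $G_*$. Let $\mathcal O$ be the oracle that answers as $G_*$ does, except that $C_0$ is omitted from the in-lists of the vertices in $H\cup B$, and their in-degrees are reduced by $K$. This oracle need not describe a graph.

We obtain the lists of $G_a$ from those of $\mathcal O$. In the in-lists of $H\cup B$, overwrite the members of $C_a$ by the members of $C_0$, and then shorten the out-lists of $C_a$. We obtain the lists of $G_a^+$ from those of $G_a$ by overwriting the changed entries in place. Let $Q_a=C_a\cup Y_a\cup\{\ell_a\}$. If a query to $\mathcal O$ has no argument or answer in $Q_a$, then it has the same answer in $G_a$ and $G_a^+$.

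Run a good algorithm $A$ on $\mathcal O$ for at most $M=\lfloor N/100\rfloor$ queries. The sets $Q_a$ are disjoint, and each query involves at most two vertices. So for some $a$, the run meets $Q_a$ with probability at most $1/50$. Suppose that $A$ makes at most $M/10$ expected queries on $G_a$. Then it stops on $G_a$ within $M$ queries with probability at least $9/10$. Its runs on $G_a$ and $G_a^+$ thus coincide with probability at least $9/10-1/50>3/4$. By \eqref{eq:gap}, this contradicts Lemma~\ref{lem:same}.
\end{proof}

\subsection{The Instance-Smart Algorithm}

We describe a test that runs on an \emph{arbitrary} instance of order $n$. It is given arbitrary vertex sets $C$, $H$, $B$ and $Z$, of sizes $K$, $h$, $\lceil n/10\rceil$ and $z$. Call a vertex \emph{wide} if its out-degree is at least $n/40$, and let $\bar h=\max\{h,1\}$. The test accepts if all of the following checks pass. All samples are uniform and independent.
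\begin{enumerate}[label=\arabic*.]
\item Check that $\din(t)\le\gamma n$. Check that the vertices of $C$ have out-degree one and a common out-neighbor $\ell\ne t$, and that $\ell$ is wide and has in-degree $K$.
\item If $h>0$, check that three random vertices of $H$ have in-degree $n-K$. In any case, check that three random vertices of $B$ have in-degree $n-z-K$.
\item Repeat $\lceil2z/(\gamma\bar h)\rceil$ times: sample $u\in Z$ and an out-neighbor $v$ of $u$, and check that $u$ is wide and that $\din(v)\ne n-z-K$.
\end{enumerate}
The test makes $O(1+\eps n/(h+1))$ queries.

\begin{lemma}\label{lem:sound}
If the test accepts with probability above $1/6$, then $\alpha/n\le\pi(t)\le c\alpha/n$.
\end{lemma}

\begin{proof}
The conditions of Check~1 must hold. By Check~2, at least half the vertices of $H$ have in-degree $n-K$, and the set $B^\circ=\{v\in B\mid\din(v)=n-z-K\}$ has size at least $n/20$. Let $\sigma$ be the probability that one trial of Check~3 fails. Then $\exp(-2\sigma z/(\gamma\bar h))>1/6$, so $\sigma z<\gamma\bar h$.

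\paragraph{Few vertices have small out-degree.}
Let $P$ be the set of vertices outside $C$ that are not wide. We count the non-edges $(u,v)$ with $v\in B^\circ$. There are exactly $(z+K)|B^\circ|$ of them. Since $\din(\ell)=K$, we have $\ell\notin B^\circ$, so $K|B^\circ|$ of them start in $C$.

At most $\sigma z$ vertices of $Z$ are not wide. Also, at most $\sigma zn$ edges go from $Z$ to $B^\circ$, because a trial samples each such edge with probability at least $1/(zn)$ and then fails. So at least $(z-\sigma z)|B^\circ|-\sigma zn$ of the non-edges start at wide vertices of $Z$. These vertices are in neither $C$ nor $P$.

Hence at most $2\sigma zn$ of the non-edges start in $P$. Each vertex of $P$ accounts for at least $n/20-n/40$ of them, so $|P|\le80\sigma z<80\gamma\bar h$.

If $h=0$, it follows that $P$ is empty. Otherwise, consider a vertex of $H$ with in-degree $n-K$. It is not $\ell$, so it has no edge from $C$, and it must have an edge from every other vertex. Thus each vertex of $P$ has out-degree at least $h/2$. In both cases,
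\begin{equation}\label{eq:narrow}
\sum_{u\in P}\frac1{\dout(u)}\le160\gamma\le\frac12.
\end{equation}

\paragraph{Bounding the PageRank.}
Let $\mu=\max_{v\ne\ell}\pi(v)$, and note that $\ell\notin P\cup C$. Every in-neighbor of a vertex $v\ne\ell$ is wide or lies in $P$. PageRanks sum to one, so \eqref{eq:rec} and \eqref{eq:narrow} give $\mu\le1/n+40/n+\mu/2$. Hence $\mu\le82/n$. Since $\Nin(\ell)=C$, we also get $\pi(\ell)\le1/n+K\mu$. The in-neighbors of $t$ have total PageRank at most $\gamma n\mu+\pi(\ell)$. Using \eqref{eq:rec} once more,
\[
0\le\pi(t)-\frac\alpha n\le\frac{40}n\big(\gamma n\mu+\pi(\ell)\big)+160\gamma\mu
\le\frac{16400\gamma}n+\frac{40(1+82K)}{n^2}.
\]
This is at most $(c-1)\alpha/n$ when $\gamma$ is small enough and $n$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smart}\textup{(b)}]
The algorithm for $G_a$ runs the test with $C=C_a$ and the sets $H$, $B$ and $Z$ of the construction. It returns $\alpha/n$ if the test accepts, and otherwise it runs $A^*$. By Lemma~\ref{lem:sound}, it errs with probability at most $1/6+1/6$ on every instance, so it is good.

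On $G_a$, Checks~1 and~2 pass with $\ell=\ell_a$. The vertices of $Z$ are wide, and their out-neighbors have in-degree $n-K$ or $z$. Neither value equals $n-z-K$, so Check~3 passes as well. The test thus always accepts, and $A^*$ is never called.
\end{proof}

\section{Extension to the Order-Oblivious Model}\label{sec:oblivious}

The instance-smart algorithm above knows the names of the vertices it should inspect. In the \emph{order-oblivious} model~\cite{BJTWY26a}, the number of queries on an instance is averaged over a uniformly random renaming of the vertices and reordering of the lists. This applies to the algorithm and to its competitors. Goodness is still required for every naming and ordering.

\begin{theorem}\label{thm:oblivious}
Let $h\ge0$ and $\eps\in(0,1/4]$. In the order-oblivious model with degree, neighbor and adjacency queries, every good algorithm has ratio $\Omega(\min\{n/\log n,\,(h+1)/\eps\})$ on $\cG(n,h,\eps)$.
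\end{theorem}

\begin{proof}
We add signposts to $G_*$, using vertices that have no role so far. These vertices keep their edges to $H\cup B$.
\begin{itemize}
\item Take vertices $v_H$, $v_B$ and $v_Z$, and give them the in-neighborhoods $H$, $B$ and $Z$.
\item Build a full binary tree of depth $O(\log n)$ with leaves $\ell_1,\dots,\ell_N,v_H,v_B,v_Z$. Direct its edges from child to parent. Give each right child one more edge, to a common dummy vertex.
\item Let the root point to $\lceil n/10\rceil$ further vertices, for which it is the only in-neighbor.
\end{itemize}
Define $G_a$, $G_a^+$ and $\mathcal O$ from the new base graph as before. All degrees that increased are still below $3n/4$, so $G_a\in\cG(n,h,\eps)$. No new edge leaves a set $C_a$ or enters $H$, $B$, $t$ or a vertex $\ell_a$. The only new out-neighbor of $Z$ is $v_Z$, which has in-degree $z$. Hence \eqref{eq:gap} and the proof of Theorem~\ref{thm:smart}(a) remain valid, and the test still always accepts $G_a$.

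Let $A$ be a good algorithm. Let $A'$ simulate $A$ on a randomly renamed and reordered copy of its input. This takes at most one extra degree query per query of $A$. Since $A'$ is good, it makes $\Omega(n)$ expected queries on some $G_a$. So the order-oblivious cost of $A$ on this $G_a$ is $\Omega(n)$.

It remains to give a fast competitor for $G_a$. The root is the only vertex of out-degree $h+2\lceil n/10\rceil$. To find it, sample a vertex, read one of its in-neighbors if there is any, and check the out-degree of that neighbor. Each attempt succeeds with probability at least $1/10$, and we allow $n$ attempts. The in-list of an internal tree vertex consists of its two children, and the right child has the larger out-degree. So four fixed left--right sequences lead from the root to $\ell_a$, $v_H$, $v_B$ and $v_Z$, using $O(\log n)$ queries.

Check that the in-lists of these four vertices have lengths $K$, $h$, $\lceil n/10\rceil$ and $z$. Then run the test with these lists as $C$, $H$, $B$ and $Z$, and return $\alpha/n$ if it accepts. If any step fails, run $A^*$.

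Lemma~\ref{lem:sound} holds for arbitrary sets of the given sizes, so this algorithm is good. On any renamed and reordered copy of $G_a$, it calls $A^*$ with probability at most $(9/10)^n$. Its expected number of queries is therefore $O(\log n+\eps n/(h+1))$, and the theorem follows.
\end{proof}

\end{document}
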